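# LOWER BOUNDS FOR THE QUADRATIC SEMI-ASSIGNMENT PROBLEM FROM ALL PERMUTATIONS AT ONCE

Claude

*Autonomous unpublished manuscript*

Abstract - Gallo, Moretti Tomasin and Sorato bound the quadratic semi-assignment problem from below by means of row minima that depend on a permutation. We show that choosing the best permutation is NP-hard. Nevertheless, one semidefinite bound, computable in polynomial time, dominates theirs for all permutations. It even dominates every bound that can be deduced from the assignment costs and the unordered row minima of any permutation. A second relaxation, polynomial for fixed ε, competes with the best bound that uses the row minima in order and the column minima of the assignment costs. For all permutations at once it loses only a factor 1−O(ε), provided that this reference bound is evaluated with O(ε⁻¹log(n/ε)) additional subsets. Unless P=NP, the two losses cannot both be removed.

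Key Words: *Quadratic semi-assignment problem - Lower bounds - Theta body - Fixed-order scheduling.*

## 1. Introduction

We are given $n$ elements and $m$ subsets, $2\le m<n$. Placing element $i$ in subset $k$ costs $b_{ik}\ge0$, and placing $i$ and $j$ together costs $a_{ij}=a_{ji}>0$. All costs are integers. We write $v(a,b)$ for the optimal value of

$$\text{(QSA)}\qquad \min\Big\{\sum_k\sum_{i<j}a_{ij}x_{ik}x_{jk}+\sum_{i,k}b_{ik}x_{ik}\ :\ \sum_kx_{ik}=1,\ x_{ik}\in\{0,1\}\Big\}.$$

The problem arises in clustering and scheduling, and is NP-hard even to approximate [13]. The main theorem of Gallo, Moretti Tomasin and Sorato [6] gives a lower bound $LB_3$ for each permutation of the elements and each shift of the assignment costs. They leave the choice of the permutation open.

Later bounds use decomposition into reducible graphs [11], linear programming [1] and semidefinite programming [5]. Cooper and Živný [4] solve exactly a class containing the instances that we call laminar. The triangular instances of Section 2 amount, when $b=0$, to fixed-order scheduling of unit jobs, for which Bosman et al. [2] give a quasi-polynomial approximation scheme.

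Our model is Lovász's sandwich theorem [10], which places a computable number between the clique number and the chromatic number. In the same way we place a computable bound between $v(a,b)$ and the best of $n!$ relaxations, each at least as strong as that of [6].

Theorem 3.1 does this without loss, on every instance. Theorem 4.1 does it approximately for relaxations that also use the order of the row minima, at the price of logarithmically many additional subsets. Section 6 shows that the relaxations we compete with cannot be optimized directly. We know of no earlier polynomial bound with either guarantee.

## 2. Two reference bounds

Given a permutation $\pi$, number the elements accordingly and put
$$w_t=\min_{s<t}a_{st},\qquad t=2,\dots,n.$$
These are the coefficients $\alpha$ of [6], with the order reversed.

Given a shift $\gamma\in\mathbf R^n$, put $K=\sum_i\gamma_i$, and call $\beta_k=\min_i(b_{ik}-\gamma_i)$ the *price* of subset $k$. By adding a constant to all $\gamma_i$ we assume $\min_k\beta_k=0$. With $w_{(k)}$ and $\beta_{(k)}$ in nondecreasing order, Theorem 3.1 of [6] states that
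$$LB_3(\pi,\gamma)=K+\min\Big\{\sum_k\Big[w_{(k)}\binom{y_k}2+\beta_{(k)}y_k\Big]:\sum_ky_k=n,\ y\in\mathbf Z_+^m\Big\}\le v(a,b).$$

There are two natural ways to strengthen this bound.

First, put $a^U_{st}=\min(w_s,w_t)$ for $s,t\ge2$, and $a^U_{1t}=w_t$. Define $U(\pi)=v(a^U,b)$.

Second, let the *position* $\ell_t$ of $t$ in a partition be the number of earlier elements in its subset $k(t)$. Put $w_1=0$ and define
$$T_q(\pi,\gamma)=\min\sum_t\big(w_t\ell_t+\beta_{k(t)}\big).\tag{1}$$
The minimum is over partitions into the $m$ given subsets and $q$ additional subsets of price zero.

**Proposition 2.1** Both $U(\pi)$ and $K+T_0(\pi,\gamma)$ lie between $LB_3(\pi,\gamma)$ and $v(a,b)$. The first is the largest valid bound that uses only $b$ and the row minima attached to the elements, without their order. The second is the largest that uses only $\gamma$, $\beta$ and the row minima in order.

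*Proof.* We have $a^U\le a$. Keep element 1 first and renumber the others by nonincreasing $w_t$. Then $a^U$ has the same row minima as $a$. So a valid bound of the first kind is also valid for $(a^U,b)$, and is at most $U(\pi)$.

The *triangular* instance, with costs $w_{\max(s,t)}$ and $\gamma_i+\beta_k$, is entrywise at most $(a,b)$. It has the same ordered row minima and prices, and its value is $K+T_0$. The same argument applies.

Finally, $LB_3$ is a bound of both kinds. ◊

The order can matter even when subsets are added. Let $b=0$, $\gamma=0$ and $m=2^p$. Take consecutive groups $j=1,\dots,p$ of $m2^{p-j}$ elements, with $a_{st}=4^j$ when the later element lies in group $j$. Spreading each group evenly gives $U=O(mp4^p)$. On the other hand, $a_{st}\ge2^j2^{j'}$ between groups $j$ and $j'$, so Cauchy–Schwarz gives
$$2T_q\ge \frac{(mp2^p)^2}{m+q}-2m4^p.$$
Thus $T_q/U=\Omega(\log n)$ for all $q\le m$.

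## 3. A relaxed problem without permutations

We use the following properties of the theta body $TH(G)$ of a graph $G$ [7, Chapter 9].

- It is a compact convex set of nonnegative vectors, and is closed under decreasing coordinates towards zero.
- It contains the incidence vectors of the stable sets.
- Each of its points has sum at most 1 on every clique.
- Its weak separation problem is solvable in polynomial time.

Let $\Theta=\{\theta_1<\dots<\theta_p\}$ be the set of values of $a$, and put $\theta_0=0$. Let $G_j$ join two elements when their interaction cost is at least $\theta_j$. With $\ell$ ranging from $0$ to $n-1$, define $LB_4$ as the value of

$$\text{(S)}\qquad\begin{aligned}\min\ &\sum_j(\theta_j-\theta_{j-1})\sum_{i,k,\ell}\ell\,z^j_{ik\ell}+\sum_{i,k}b_{ik}x_{ik}\\
&\sum_kx_{ik}=1,\qquad \sum_\ell z^j_{ik\ell}=x_{ik},\\
&(z^j_{1k\ell},\dots,z^j_{nk\ell})\in TH(G_j)\quad\text{for all }j,k,\ell.\end{aligned}$$

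Call a symmetric matrix $a'\ge0$ *laminar* if $a'_{ij}\ge\min(a'_{ih},a'_{hj})$ for all distinct $i,j,h$. Every matrix $a^U$ is laminar.

**Theorem 3.1** For every laminar $a'\le a$ we have $v(a',b)\le LB_4\le v(a,b)$. In particular,
$$\max_{\pi,\gamma}LB_3(\pi,\gamma)\ \le\ \max_\pi U(\pi)\ \le\ LB_4\ \le\ v(a,b).$$

*Proof.* Take a partition $S_1,\dots,S_m$. Colour each graph $G_j[S_k]$ greedily with colours $0,1,\dots$, and put $z^j_{ik\ell}=1$ when $i\in S_k$ receives colour $\ell$. Colour classes are stable, so this is feasible.

The colour of an element is at most the number of its neighbours coloured before it. Hence the sum of the colours is at most the number of edges of $G_j[S_k]$. Multiplying by $\theta_j-\theta_{j-1}$ and summing gives $LB_4\le v(a,b)$.

Now let $(x,z)$ be feasible, and let $\theta\in(\theta_{j-1},\theta_j]$. The relation "$i=h$ or $a'_{ih}\ge\theta$" is an equivalence. Let $\mathcal Q_\theta$ be its set of classes. Each class $Q$ is a clique of $G_j$, so $\sum_{i\in Q}z^j_{ik\ell}\le1$ for all $k,\ell$. Therefore
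$$\sum_\ell\ell\sum_{i\in Q}z^j_{ik\ell}\ \ge\ \psi\Big(\sum_{i\in Q}x_{ik}\Big),$$
where $\psi$ interpolates $\binom y2$ linearly between integers. The objective of (S) is thus at least
$$\sum_{i,k}b_{ik}x_{ik}+\int_0^{\theta_p}\sum_{Q\in\mathcal Q_\theta}\sum_k\psi\Big(\sum_{i\in Q}x_{ik}\Big)\,d\theta.\tag{2}$$

The classes for all $\theta$ form a forest under inclusion. As in [4], take one copy of this forest for each $k$. Element $i$ sends $x_{ik}$ units to the smallest class containing it in copy $k$, and from there through the root to a sink.

Then (2) is the cost of a flow whose arc costs are convex and piecewise linear with integer breakpoints. Its minimum is attained at an integer $x$. At such a point (2) is the cost of the partition in the instance $(a',b)$. Hence $LB_4\ge v(a',b)$, and Proposition 2.1 gives the rest. ◊

Charging by positions goes back to Horn [9]. The theta bodies make this possible without knowing which cliques to use.

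For a comparison with other bounds, let $m\ge3$, $n=m+3$ and $b=0$. Give cost 1 to the three pairs in $\{1,2,3\}$, and a large cost $M$ to all other pairs. Numbering $3,\dots,n$ first shows that $M\le LB_4\le v(a,b)\le M+3$. By contrast:

- All bounds of [6] are at most $\binom n2$.
- The bound of [1] is zero, since its linear program may give every pair two distinct, uniformly chosen subsets.
- The relaxation of [5] minimizes $\sum_{i<j}a_{ij}Y_{ij}$ over nonnegative $Y\succeq\mathbf{11}^T/m$ with unit diagonal. Taking $Y_{ij}=1$ on the cheap pairs and $1/m^2$ on the others gives $M(m+5)/(2m)+3$. This is about half the optimum for large $m$.

## 4. A second relaxed problem

Fix $\varepsilon$ with $1/\varepsilon$ an integer at least 10, and put
$$\kappa=1+1/\varepsilon,\qquad r=8\kappa/\varepsilon^2,\qquad N_\theta(t)=\{s\ne t:a_{st}\ge\theta\}\quad(\theta\in\Theta).$$
Under any permutation, the predecessors of $t\ge2$ lie in $N_{w_t}(t)$. We shall record a small random sample of the neighbours of $t$ in its own subset. Once a permutation is named, this sample gives an estimate of the position of $t$.

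The estimate uses random ranks, as in Cohen [3], and inverse sampling, as in Haldane [8]. Variables indexed by small sets are in the spirit of [14].

Let $u_0,u_1,\dots,u_n$ be independent and uniform on $(0,1)$. For an integer $\lambda\ge0$, call element $t$ *$\lambda$-marked* if
$$u_t\le p_\lambda:=\min\{1,\kappa/(\lambda+u_0)\}.$$
Put
$$\rho(d,i,\lambda)=\binom di\,\mathbf E\big[p_\lambda^{\,i+1}(1-p_\lambda)^{d-i}\big].$$
For $\lambda<\kappa$ this is 1 if $i=d$, and 0 otherwise. For $\lambda\ge\kappa$, a change of variable gives
$$\rho(d,i,\lambda)=\kappa\binom di\int_{\kappa/(\lambda+1)}^{\kappa/\lambda}p^{i-1}(1-p)^{d-i}\,dp.\tag{3}$$
Sum (3) over $\lambda\ge\kappa$, and use $\lambda\le\kappa/p$ for the first moment. The beta integrals show that, for $2\le i\le d$,
$$\nu_{di}(\lambda):=\frac i\kappa\,\rho(d,i,\lambda)\quad(\lambda\ge\kappa)\quad\text{is a probability distribution with mean at most }\frac{\kappa d}{i-1}.\tag{4}$$

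Define a graph $\Gamma$ as follows. Its vertices are the tuples $(t,\theta,\lambda,I)$ with $0\le\lambda<2n^2$, $I\subseteq N_\theta(t)$ and $|I|\le r$, where $I\ne\emptyset$ if $\lambda\ge\kappa$. Join $(s,\theta',\lambda',I')$ and $(t,\theta,\lambda,I)$ whenever
$$\lambda'\ge\lambda\quad\text{and}\quad(I'\cup\{s\})\cap N_\theta(t)\not\subseteq I.$$

The relaxation has nonnegative variables $x_{tk}$, $Y^k_{st}=Y^k_{ts}$ and $\xi^k_{t\theta dR}$. Here $0\le d<n$, $R\subseteq N_\theta(t)$ and $|R|=\min(d,r)$. Define a vector $f^k$ on the vertices of $\Gamma$ by
$$f^k(t,\theta,\lambda,I)=\sum_{d,\ R\supseteq I}\xi^k_{t\theta dR}\ \rho(d,|I|,\lambda)\Big/\binom{|R|}{|I|}.$$
Let $LB_5$ be the value of

$$(\mathrm S_\varepsilon)\qquad\begin{aligned}\min\ &\sum_k\sum_{s<t}a_{st}Y^k_{st}+\sum_{t,k}b_{tk}x_{tk}\\
&\sum_kx_{tk}=1,\qquad\sum_{d,R}\xi^k_{t\theta dR}=x_{tk},\\
&\sum_{d,\ R\ni s}\frac d{|R|}\,\xi^k_{t\theta dR}=Y^k_{st}\qquad(s\in N_\theta(t)),\\
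&f^k\in(1+1/m)\,TH(\Gamma).\end{aligned}$$

The factor $1+1/m$ is needed only in Section 5.

**Proposition 4.1** $LB_5\le v(a,b)$.

*Proof.* Given a partition, put $Y^k_{st}=x_{sk}x_{tk}$. For $t\in S_k$ and $d=|S_k\cap N_\theta(t)|$, let $\xi^k_{t\theta dR}$ be the uniform distribution on the subsets $R$ of $S_k\cap N_\theta(t)$ of size $\min(d,r)$. Let all other $\xi$ be zero. The equations hold, and the objective is the cost of the partition.

Now $f^k(t,\theta,\lambda,I)$ is the probability of the following event: $t$ is a $\lambda$-marked element of $S_k$, and the set of $\lambda$-marked elements of $S_k\cap N_\theta(t)$ is exactly $I$. A $\lambda'$-marked element is $\lambda$-marked when $\lambda'\ge\lambda$, so the events of adjacent vertices are disjoint. Thus $f^k$ is an average of incidence vectors of stable sets. ◊

For the rest of this section fix $\pi$ and $\gamma$.

A *list* is a nondecreasing sequence $(t_0,t_1,\dots)$ of elements, with repetitions allowed. In a subset of price $\beta$ it costs $\sum_\ell(\ell w_{t_\ell}+\beta)$. A *fractional partition* assigns finitely many lists, with nonnegative masses, to each subset, so that:

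- the total mass in each subset is at most 1;
- the occurrences of each element have total mass 1.

Its cost is the sum of the costs of the lists, weighted by their masses.

**Proposition 4.2** There is a fractional partition over the $m$ subsets and two more of price zero, whose cost is at most $(1+5\varepsilon)(LB_5-K)$ and whose lists have length at most $8n^2/\varepsilon$.

*Proof.* Take an optimal solution of $(\mathrm S_\varepsilon)$. Use the threshold $\theta=w_t$ for $t\ge2$, and any threshold for $t=1$. We omit the index $\theta$, and until the last step we fix and omit $k$. Put $\mu=1+1/m$.

*A clique inequality.* Let $F_t(\lambda,j)$ be the sum of $f(t,\lambda,I)$ over the sets $I$ containing exactly $j$ predecessors of $t$. It is zero for $\lambda\ge2n^2$. If $\lambda(t)$ and $j(t)$ are nonincreasing in $t$, then
$$\sum_tF_t(\lambda(t),j(t))\le\mu,\tag{5}$$
because the vertices involved form a clique. Indeed, two such vertices with the same $t$ have different sets, and so are adjacent. If they belong to $s<t$, then $I'\cup\{s\}$ contains at least $j(s)+1>j(t)$ predecessors of $t$. All these lie in $N(t)$, and one of them must be missing from $I$.

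*Estimated positions.* For a variable $\xi_{tdR}$, let $h$ be the number of predecessors of $t$ in $R$. We distribute the mass $\xi_{tdR}$ over values $\lambda$ as follows.

(i) If $h<\kappa$ and $d\le r$, take $\lambda=h$.

(ii) If $h\ge\kappa$, order $R$ at random. Let $X$ be the index of the $\kappa$-th predecessor in this order, and draw $\lambda$ from $\nu_{dX}$.

(iii) If $h<\kappa$ and $d>r$, choose $i$ uniformly in $\{r/2+1,\dots,r\}$, and draw $\lambda$ from $\nu_{di}$.

Discard the values $\lambda\ge2n^2$. By (4) all the means are at most $2n$, so at most a fraction $1/n$ is discarded. Let $y_{t\lambda}$ be the remaining mass from (i) and (ii), and $y'_{t\lambda}$ that from (iii).

In case (ii), $\Pr(X=i)=(\kappa/i)H_i$, where $H_i$ is the probability that a random $i$-subset of $R$ contains exactly $\kappa$ predecessors. So a value $\lambda\ge\kappa$ has probability $\sum_iH_i\rho(d,i,\lambda)$. In case (iii), every subset of $R$ contains fewer than $\kappa$ predecessors, and $(2/r)(i/\kappa)\le2/\kappa$. Comparing with the definition of $f$ gives
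$$y_{t\lambda}=F_t(\lambda,\min(\lambda,\kappa)),\qquad y'_{t\lambda}\le\frac2\kappa\sum_{j<\kappa}F_t(\lambda,j).\tag{6}$$

Next we bound the means. In case (ii), given $X=i$, the first element of the order is a predecessor with probability $(\kappa-1)/(i-1)$. Hence $\mathbf E[(\kappa-1)/(X-1)]=h/|R|$, and by (4) the mean of $\lambda$ is at most $(1+\varepsilon)dh/|R|$. This also holds in case (i), reading the expression as zero if $d=0$. In case (iii) the mean is at most $2\kappa d/r=\varepsilon^2d/4$. The equations of $(\mathrm S_\varepsilon)$ now give
$$\sum_\lambda\lambda y_{t\lambda}\le(1+\varepsilon)\sum_{s<t}Y_{st},\qquad\sum_\lambda\lambda y'_{t\lambda}\le\frac{\varepsilon^2}4\sum_{s\in N(t)}Y_{st}.\tag{7}$$

*Making room for case (iii).* Put $\bar y_{t0}=y_{t0}$, and for $\ell\ge1$ put
$$\bar y_{t\ell}=(1-\varepsilon)\,y_{t\ell}+\frac\varepsilon2\,y_{t,\lceil\ell/2\rceil}+\frac\varepsilon4\,y'_{t,\lceil\varepsilon\ell/4\rceil}.$$
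This preserves the mass of each element, and vanishes for $\ell\ge8n^2/\varepsilon$. We have $w_t\le a_{st}$ for $s\in N(t)$, so (7) yields
$$\sum_{t,\ell}w_t\,\ell\,\bar y_{t\ell}\le\big((1+\varepsilon)^2+2\varepsilon\big)\sum_{s<t}a_{st}Y_{st}\le(1+5\varepsilon)\sum_{s<t}a_{st}Y_{st}.\tag{8}$$

Let $\ell(t)$ be nonincreasing, and positive exactly for $t\le\tau$. Put $\sigma=\sum_{t>\tau}y_{t0}$. Apply (5) and (6), taking $\lambda(t)=j(t)=0$ for $t>\tau$. For every nonincreasing $\lambda(t)$ on $t\le\tau$ we obtain
$$\sum_{t\le\tau}y_{t\lambda(t)}\le\mu-\sigma,\qquad\sum_{t\le\tau}y'_{t\lambda(t)}\le2(\mu-\sigma).$$
Consequently
$$\sum_t\bar y_{t\ell(t)}\le\sigma+\Big(1-\varepsilon+\frac\varepsilon2+\frac\varepsilon2\Big)(\mu-\sigma)=\mu.\tag{9}$$

*The lists.* We use a weighted form of Mirsky's argument [12]. Let $e(t,\ell)$ be the maximum of $\sum_{s<t}\bar y_{s\ell(s)}$ over $\ell(1)\ge\dots\ge\ell(t-1)\ge\ell$. Give the pair $(t,\ell)$ the interval $(e(t,\ell),\,e(t,\ell)+\bar y_{t\ell}]$. By (9) it lies in $(0,\mu]$.

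If $s<t$ and $\ell'\ge\ell$, then $e(t,\ell)\ge e(s,\ell')+\bar y_{s\ell'}$, so the two intervals are disjoint. Thus the pairs whose intervals contain a given point have distinct values of $\ell$. Sorted by $\ell$, their elements form a list, and the pair $(t,\ell)$ has position at most $\ell$ in it.

Use Lebesgue measure as the mass. Assign the lists of the points in $(0,1]$ to subset $k$. The lists of the points in $(1,\mu]$, over all $k$, have total mass at most 1, and go to the first additional subset. The discarded mass is at most $1/n$ per element, and goes to the second additional subset as lists of length one.

The cost bound follows from (8) and from $\sum b_{tk}x_{tk}\ge K+\sum\beta_kx_{tk}$. ◊

Put $L_0=0$ and $L_{c+1}=\lfloor(1+\varepsilon)L_c\rfloor+1$. *Band* $c$ consists of the $\Delta_c=L_{c+1}-L_c$ positions starting at $L_c$. Let $C$ be least with $L_{C+1}\ge16n^2/\varepsilon$, and put
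$$q=3C+4=O(\varepsilon^{-1}\log(n/\varepsilon)).$$

**Proposition 4.3** Consider a fractional partition of cost $Z$ whose lists have length at most $16n^2/\varepsilon$. After adding $q-2$ subsets of price zero, there is a partition whose cost (1) is at most $(1+\varepsilon)Z$.

*Proof.* Number the subsets $1,2,\dots$ by nondecreasing price, and the new ones $0,-1,\dots,-3C-1$. Let $h_\ell(t)$ be the mass of the lists that have an entry at most $t$ in position $\ell$. Let $g_c(t)$ be the average of $h_\ell(t)$ over band $c$. It is nondecreasing in $t$, nonincreasing in $c$, and at most the number of old subsets.

Let each element $t$ send its mass in band $c$ to a node $(t,c)$, at unit cost $w_tL_c$. The flow continues through $(t+1,c),(t+2,c),\dots$ to a sink. The arc leaving $(t,c)$ carries $\Delta_cg_c(t)$.

There is an integer flow of no greater cost that rounds every arc value up or down. It gives each element a band $c(t)$. If $t$ is the $i$-th element of band $c$, then $|i-\Delta_cg_c(t)|<1$. Put $t$ in subset
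$$k(t)=\lceil i/\Delta_c\rceil-3c-2.$$
Then
$$g_c(t)-3c-3<k(t)<g_c(t)-3c.$$

If $s<t$ and $c(s)>c(t)$, these inequalities give $k(s)<k(t)$. So the bands within a subset are nondecreasing, and band $c$ occurs there at most $\Delta_c$ times. An element of band $c$ therefore has position at most $L_{c+1}-1\le(1+\varepsilon)L_c$. Thus the interaction cost grows by a factor of at most $1+\varepsilon$.

Let $B$ be the convex piecewise linear function with $B(j)=\beta_1+\dots+\beta_j$ at integers $j\ge0$. The elements of band $c$ pay a total price of at most
$$\Delta_cB(g_c(n))\le\sum_{\ell\text{ in band }c}B(h_\ell(n)).$$
The fractional partition pays at least $B(h_\ell(n))$ for position $\ell$, since each subset has mass at most 1. So the total price does not grow. ◊

**Theorem 4.1** For every permutation $\pi$ and every shift $\gamma$,
$$K+(1-6\varepsilon)\,T_q(\pi,\gamma)\ \le\ LB_5\ \le\ v(a,b).$$
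If at least $q/\varepsilon$ of the given subsets have price zero, then also
$$LB_5\ \ge\ K+(1-8\varepsilon)\,T_0(\pi,\gamma)-\varepsilon\sum_tw_t.$$

*Proof.* Propositions 4.2 and 4.3 give $T_q\le(1+\varepsilon)(1+5\varepsilon)(LB_5-K)$. With Proposition 4.1 this proves the first claim.

For the second, let the fractional partition of Proposition 4.2 have cost $Z$ and $m_0\ge q/\varepsilon$ subsets of price zero. From each list in these subsets remove a fraction $2\varepsilon$ of the mass. Give half of the removed mass to the list obtained by writing every entry twice.

Each element still has mass 1. Position $\ell$ becomes the two positions $2\ell$ and $2\ell+1$, so the new cost is at most $(1+2\varepsilon)Z+\varepsilon\sum_tw_t$. The lists of price zero now have total mass at most $(1-\varepsilon)m_0\le m_0-q$, and they fit in $m_0-q$ subsets. Proposition 4.3 therefore returns a partition into the original $m$ subsets. Hence
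$$T_0\le(1+\varepsilon)\Big[(1+2\varepsilon)(1+5\varepsilon)(LB_5-K)+\varepsilon\sum_tw_t\Big],$$
which implies the claim. ◊

Under the shift $\gamma_i=\min_kb_{ik}$ recommended in [6], a subset has price zero whenever it is a cheapest choice for some element. For $b=0$ the hypothesis is simply $m\ge q/\varepsilon$.

## 5. Evaluation of LB₄ and LB₅

**Theorem 5.1** The bound $LB_4$ can be computed with error at most $\delta$ in time polynomial in the input length and $\log(1/\delta)$. The same holds for $LB_5$, with an additional factor $n^{O(\varepsilon^{-3})}$.

*Proof.* Problem (S) has polynomial size. Problem $(\mathrm S_\varepsilon)$ has $n^{O(r)}$ variables and vertices. Its coefficients are rationals of polynomial length, because (3) is used only with $i\ge1$.

Both feasible sets are bounded and admit weak separation. To apply the ellipsoid method [7], it remains to find in each a ball of at least exponentially small radius, within the affine hull of the polytope defined by the linear constraints. Recall that a theta body contains every nonnegative vector of sum at most 1.

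For (S), take the centre $x_{ik}=1/m$, $z^j_{ik\ell}=1/(mn)$.

For $(\mathrm S_\varepsilon)$, start from the solution of Proposition 4.1, for which $f^k\in TH(\Gamma)$. Every nonnegative vector within $\ell_1$-distance $1/m$ of $f^k$ lies in $(1+1/m)TH(\Gamma)$. Compute a relative interior point of the rational polytope. An exponentially small step towards it gives the required centre. ◊

Since $U(\pi)$ and $v(a,b)$ are integers, we may compute $LB_4$ with error less than $1/2$ and round to the nearest integer. The result lies exactly between $\max_\pi U(\pi)$ and $v(a,b)$.

## 6. Evaluation of the reference bounds

In this section $b=0$ and $\gamma=0$. We first answer the question left open in [6].

**Proposition 6.1** It is NP-hard to find a permutation maximizing $LB_3$. It is NP-hard to approximate $\max_\pi U$ or $\max_\pi T_0$ within any factor polynomial in $n$.

*Proof.* Suppose we must decide whether a graph has a vertex cover of size less than $m$. Add isolated vertices until $n\ge2m$. Give cost 1 to the edges and cost 2 to the other pairs.

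The elements with $w_t=1$ form a vertex cover. They form a minimum one if a maximum stable set is numbered first. If there are at least $m$ of them, then $LB_3=\min\sum_k\binom{y_k}2$. Otherwise $LB_3$ is larger, since all entries of a minimizing $y$ are at least 2. This proves the first claim.

For the second, give a large cost $M$ to the edges and cost 1 to the other pairs. If there is a clique of size $m+1$, numbering it first gives $T_0\ge U\ge M$.

Suppose there is none. Under any permutation, the first element and the elements with $w_t=M$ form a clique, so at most $m-1$ elements have $w_t=M$. Give each its own subset, and put all other elements together. Then $U\le T_0\le n^2$. ◊

**Theorem 6.1** Computing $T_0$ for a given permutation is strongly NP-hard. Hence, unless P=NP, no lower bound computable in polynomial time is always at least $T_0$.

*Proof.* The second claim follows from the first, since $T_0=v(a,b)$ on triangular instances. We reduce from vertex cover in a graph with vertices $1,\dots,p$.

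*A program.* Put $J=8p$. Take integer registers $v_0,\dots,v_{J+1}$, initially zero, and write $D_j=v_{j-1}-2v_j+v_{j+1}$. An instruction either adds to a register an arbitrary integer from a stated interval, or tests $D_j=c$ or $D_j\ge c$. A run is *accepting* if it passes all tests and ends with all registers zero. Call register $j$ *working* if $j\not\equiv0,4,6\pmod8$.

First add $x_i\in[0,1]$ to each $v_{8i}$. Then, for each edge $\{g,h\}$ with $g<h$, do the following.

1. Add a number in $[0,1]$ to each of $v_{8g+1}$ and $v_{8h-1}$. Test $D_{8g+1}\ge-1$ and $D_{8h-1}\ge-1$.
2. Add a number in $[-2,2]$ to each remaining working register between $8g$ and $8h$. Test $D_{8g+2}=1$, and $D_j=0$ for all even $j$ from $8g+4$ to $8h-2$.
3. Add a number in $[-2,2]$ to each working register between $8g$ and $8h$. Test $D_j=0$ for $8i+2\le j\le8i+6$ and $g\le i<h$.

Finally add a number in $[-1,0]$ to each $v_{8i}$.

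Step 3 makes $v$ affine on $8i+1,\dots,8i+7$. Since $v_{8i+4}=v_{8i+6}=0$, it clears the working registers. Step 1 therefore forces $v_{8g+1}\le x_g$ and $v_{8h-1}\le x_h$. Read modulo 2, step 2 forces $v_{8g+1}+v_{8h-1}$ to be odd. So in an accepting run, $x$ is a vertex cover.

Conversely, given a cover, choose for each edge a bit $A\le x_h$ with $1-A\le x_g$. In steps 1 and 2 set $(v_{8i+1},\dots,v_{8i+7})$ to
$$(1-A,0,A,0,-A,0,A)\ \text{ for } i=g,\qquad(2x_i-A,x_i,A,0,-A,0,A)\ \text{ for } g<i<h.$$
This extends to an accepting run. In an accepting run all registers lie in $[-2,2]$ between instructions.

*The elements.* Let $N_j$ count the elements seen so far in position $j$. A sequence of positions comes from a partition exactly when, after every element,
$$m\ge N_0\ge N_1\ge\cdots.\tag{10}$$
Indeed, the successive differences count the subsets of each size.

We create the elements in order, each with a *home* in $\{0,\dots,J+1\}$. An instruction adding a number in $[-e,e']$ to $v_j$ becomes $e+e'$ *free* elements of home $j$. Adding $z$ is represented by giving $e+z$ of them position $j+1$, and the others position $j$. All other elements are *fixed*, and are meant to have their home as their position.

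In this representation $N_j=\bar N_j-v_j+v_{j-1}$, where $v_{-1}=0$ and $\bar N_j$ does not depend on the run. Thus
$$N_j-N_{j+1}=\bar N_j-\bar N_{j+1}+D_j.$$

Fixed elements are inserted in three ways.

- Before each instruction, append $10(J+1-j)$ of home $j$, for $j=0,\dots,J$ in turn. This raises each of these differences by 10.
- For a test on $D_j$ with constant $c$, append elements of home $j+1$ until $\bar N_j-\bar N_{j+1}=-c$. Then $N_j-N_{j+1}=D_j-c$.
- At the end put $m=\bar N_0$. Append elements of homes $1,\dots,J+1$ in turn until every $\bar N_j$ equals $m$.

Induction along any accepting run shows that the construction is possible and that the run satisfies (10). Indeed, before an instruction every difference is at least 10. An addition lowers it by at most 4. Before a test, $|D_j|\le8$ gives $\bar N_j-\bar N_{j+1}\ge2>-c$. The number $m$, and hence $n=m(J+2)$, is polynomial in $p$.

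*The weights.* For any partition let
$$\Phi=\sum_t(J+2-\mathrm{home}(t))\,\ell_t=\sum_{j=0}^{J+1}\ \sum_{\mathrm{home}(t)\le j}\ell_t.$$
Each position holds at most $m$ elements. In an accepting run, the elements of home at most $j$ fill positions $0,\dots,j$, and any that remain have position $j+1$. This minimizes all the inner sums at once.

Every minimizer of $\Phi$ must do the same. In a minimizer, therefore, $z_t=\ell_t-\mathrm{home}(t)\in\{0,1\}$, and at the end $N_0=\dots=N_{J+1}=m$. On these minimizers define
$$\Psi=\sum_ix_i+(p+1)\Big(\sum_{t\text{ fixed}}z_t+\sum_{\text{equality tests}}(N_j-N_{j+1})\Big).$$
Here $x_i$ is the $z_t$ of the corresponding free element, and each difference is read at the end of its test.

The bracket is a nonnegative integer. It vanishes exactly when the partition represents an accepting run, because (10) enforces the inequality tests and the final counts force all registers to zero. So $\min\Psi$ is the vertex cover number.

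Moreover, $\Psi=\text{const}+\sum_t\delta_t\ell_t$, with explicit, polynomially bounded integers $\delta_t$. Take the triangular instance with
$$w_t=M\,(J+2-\mathrm{home}(t))+\delta_t>0\quad(t\ge2),\qquad M=2n^2\max_t|\delta_t|+1.$$
An optimal partition minimizes first $\Phi$ and then $\Psi$. The minimum of $\Phi$ is known, so $T_0$ determines the vertex cover number. ◊

In the language of [2], fixed-order scheduling is strongly NP-hard already for unit processing times.

## 7. Conclusions

The results can be summarized as follows:

i) on every instance, $LB_4$ dominates the bound of [6] for all permutations and shifts, as well as every laminar relaxation, although the best permutation is NP-hard to find;

ii) $LB_5$ also exploits the order of the row minima, for all permutations at once, up to a factor $1-6\varepsilon$ and $O(\varepsilon^{-1}\log(n/\varepsilon))$ additional subsets;

iii) unless P=NP, the factor and the additional subsets cannot both be removed.

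We do not know whether the additional subsets alone can be removed, and the guarantee for $LB_5$ is weak when $m$ is small compared with $q$. We do not claim that either bound dominates the relaxations of [1], [5] or [11] on every instance. Both programs are large, and no numerical experiments have been made.
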